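\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\title{A Grid-Free Proof of the Regret Bound for\\
Bayesian Optimization via Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable selection makes high-dimensional Bayesian optimization (BO) cheaper by searching only over the important variables. Shen and Kingsford bounded the cumulative regret of one such algorithm, VS-GP-UCB. Their proof, like later proofs of related bounds, builds a sequence of grids and keeps confidence intervals valid at every grid point and every query. We give a short, self-contained proof with no grids and no simultaneous confidence intervals. One Gaussian tail estimate shows that the points much better than the current query occupy a small volume. By convexity, a large regret would make that volume large. The proof uses the original exploration parameter and gives the original bound with its first two terms halved.
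\end{abstract}

\section{Introduction}

We consider the task of maximizing an unknown function $f$ on a domain $\cX\subset[0,1]^D$ from noisy evaluations, in a setting with two features: (1) $f$ is drawn from a Gaussian process (GP); (2) $f$ varies quickly in at most $d$ of its variables. A natural strategy is to freeze the other $D-d$ variables and run the upper confidence bound (UCB) rule on the remaining slice. \citet{shen2021} call this algorithm VS-GP-UCB. Their main theorem (Theorem 5.1 there) bounds its average regret by a term of the usual GP-UCB form plus a residual for the frozen variables.

The difficulty in such a theorem is that the maximizer of $f$ depends on $f$, so a Gaussian tail bound for a fixed point does not apply to it. The customary remedy is to round the maximizer to a grid, refine the grid at each iteration, and take a union bound over its points.

We instead follow one number per iteration: the fraction $V_t$ of the slice on which $f$ exceeds its value at the query by more than twice the exploration bonus. The UCB rule makes each fixed point unlikely to lie in this set, so $V_t$ is small by Markov's inequality. If the query were far worse than the best point of the slice, the set would contain a shrunken copy of the whole slice, and $V_t$ would be large. Summing the bonuses in the standard way completes the argument. The full proof takes about a page and quotes no lemma from the BO literature.

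\section{Related work}\label{sec:related}

We first recall the GP model. Let $f$ be a centered GP with kernel $k$. At iteration $t$ a query $\x^t$ is chosen as a function of the data $\cD_{t-1}=\{(\x^i,y^i)\}_{i<t}$, and $y^t=f(\x^t)+\epsilon^t$ is observed. The noise variables $\epsilon^t\sim\mathcal N(0,\sigma_0^2)$, with $\sigma_0>0$, are independent of each other and of $f$. Given $\cD_{t-1}$, the function $f$ is again a GP, with mean and variance
\begin{align*}
m_t(\x)&=\mathbf k_t(\x)^\top(K_{t-1}+\sigma_0^2\mathbf I)^{-1}(y^1,\dots,y^{t-1})^\top,\\
s_t^2(\x)&=k(\x,\x)-\mathbf k_t(\x)^\top(K_{t-1}+\sigma_0^2\mathbf I)^{-1}\mathbf k_t(\x).
\end{align*}
Here $K_n=[k(\x^i,\x^j)]_{i,j\le n}$ and $\mathbf k_t(\x)=[k(\x^i,\x)]_{i<t}$.

\citet{srinivas2010} introduced the regret analysis of GP-UCB in this model. They combine confidence intervals at the queries, confidence intervals on a sequence of grids, and a bound on the sum of posterior variances by the information gain. We keep the last ingredient and reproduce its short proof.

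Several works extend this analysis to variable selection. \citet{li2017} treat randomly chosen subsets of variables. \citet{shen2021} compare VS-GP-UCB with an auxiliary run of GP-UCB on all $D$ variables, and so need both kinds of confidence interval for both runs. \citet{song2022} and \citet{hoang2025} analyze subsets that change over time. They split off the loss due to the unselected variables and apply the grid argument to the selected ones. Their algorithms and constants differ from those considered here, but theirs is the simplest earlier route to such a bound that we know, and we use the same splitting.

Grids are still used in recent analyses of GP-UCB with the classical exploration parameter \citep{iwazaki2025,zheng2026}. Other tools have been developed for other questions. \citet{roy2026} bound the expected regret of Thompson sampling in a frequentist setting without discretization. \citet{wang2026} averages observations near the optimum to prove asymptotic optimism when the kernel is estimated.

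The devices we use in place of the grid are known from other contexts. Shrinking a convex set toward its best point, to obtain many nearly optimal points, is the idea behind the analysis of universal portfolios by \citet{blum1999}; see also \citet{hazan2007}. Passing from an integral bound to uniform control of a Gaussian sample path is in the spirit of \citet{garsia1970}. Confidence bounds on differences of values are common in best-arm identification \citep{soare2014}. Our contribution is to combine these devices into a proof of this regret bound; we have not seen the combination elsewhere.

\section{Framework of VS-GP-UCB}\label{sec:framework}

Let $\cX\subset[0,1]^D$ be compact and convex, and let the first $d$ variables be the important ones. VS-GP-UCB fixes values $\x^0_{[d+1:D]}$ for the others in advance and searches the slice
\[
\cS=\{\x\in\cX:\x_{[d+1:D]}=\x^0_{[d+1:D]}\}.
\]
Given exploration parameters $\beta_t\ge0$, it queries
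\begin{equation}\label{eq:ucb}
\x^t\in\argmax_{\x\in\cS}\;m_t(\x)+\sqrt{\beta_t}\,s_t(\x),
\end{equation}
with ties broken by a fixed measurable rule.

We make explicit two conventions that \citet{shen2021} use without listing them in their theorem:
\begin{enumerate}
\item[(C1)] The kernel is normalized so that $k(\x,\x)\le1$ on $\cX$.
\item[(C2)] Freezing the unimportant variables is feasible: $\{\x_{[1:d]},\x^0_{[d+1:D]}\}\in\cX$ for every $\x\in\cX$.
\end{enumerate}
The first is a standing assumption of \citet{srinivas2010}, whose variance bound the original proof invokes. The second is automatic for $\cX=[0,1]^D$, the domain on which \citet{shen2021} pose their problem; their proof uses it when it applies the Lipschitz inequality at the point called $\x^t_{mix}$. Section~\ref{app:conventions} of the appendix shows that the original statement is false if either convention is dropped.

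\section{Regret bound analysis}

Write $\x^*$ for a maximizer of $f$ on $\cX$ and $R_N=\sum_{t=1}^N[f(\x^*)-f(\x^t)]$ for the cumulative regret. The maximum information gain is\footnote{The quantity maximized is the mutual information between the values of $f$ at the $N$ points and their noisy observations. Allowing repeated points does not change the supremum: $k$ is continuous because $f$ is Gaussian with continuous paths, and tuples of distinct points are dense in $\cX^N$. (If $\cX$ is a single point, then $R_N=0$.)}
\[
\gamma_N=\max_{\z^1,\dots,\z^N\in\cX}\frac12\log\det\left(\mathbf I+\sigma_0^{-2}[k(\z^i,\z^j)]_{i,j\le N}\right).
\]
The hypothesis on $f$ is Assumption 5.1 of \citet{shen2021}.

\begin{assumption}\label{ass:derivative}
The paths of the centered GP $f$ are differentiable, and there are constants $a,b>0$ and $0\le\alpha<1$ such that, for all $u>0$,
\[
P\left(\sup_{\x\in\cX}\left|\frac{\partial f}{\partial \x_j}\right|>u\right)\le
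\begin{cases}
a\exp\left(-(u/b)^2\right), & j\le d,\\
a\exp\left(-(u/(\alpha b))^2\right), & j>d.
\end{cases}
\]
When $\alpha=0$, the second bound is read as $0$.
\end{assumption}

\begin{theorem}\label{thm:regret}
In the framework of Section~\ref{sec:framework}, let Assumption~\ref{ass:derivative} hold. For $\delta\in(0,1)$ put $L=b\sqrt{\log(8Da/\delta)}$, and run VS-GP-UCB with
\[
\beta_t=2\log\frac{8\pi^2t^2}{3\delta}+2(D-d)\log(\alpha DLt^2+1)+2d\log(DLt^2).
\]
Then with probability at least $1-\delta$, simultaneously for all $N\ge1$,
\begin{equation}\label{eq:main}
\frac{R_N}{N}\le\sqrt{C_1\frac{\beta_N\gamma_N}{N}}+\frac{\pi^2}{6N}+\alpha L(D-d),
\qquad C_1=\frac{8}{\log(1+\sigma_0^{-2})}.
\end{equation}
\end{theorem}

The theorem covers every choice of constants for which the algorithm is defined, that is, for which $L>0$ and $\beta_1\ge0$. We prove it in Section~\ref{app:proof} of the appendix. Theorem 5.1 of \citet{shen2021} has the same $\beta_t$ and asserts \eqref{eq:main} with the first two terms doubled, so it follows at once. The factor of two is saved by analyzing a single run, and the same leading constant already appears in \citet{li2017} and \citet{song2022}.

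Table~\ref{tab:compare} compares the proofs. Removing the grid also removes two side problems. The numbers of points per axis in the original proof, of the form $DLt^2$ and $\alpha DLt^2$, need not be integers and can be less than one, so they must be rounded without changing $\beta_t$. Moreover, a product grid need not lie in a convex domain that is not a box. In contrast, a convex set can be shrunk by any real factor in $(0,1)$, and the copy stays inside the set.

\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\toprule
Argument & Runs & Families of Gaussian tail events & Grids\\
\midrule
\citet{shen2021} & 2 & 4 & $D$-dimensional\\
Grid argument on the slice & 1 & 2 & $d$-dimensional\\
This paper & 1 & 1 & none\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs. The middle row is the approach of \citet{song2022} and \citet{hoang2025}, specialized to a fixed slice. All three also use a Lipschitz event and the information gain bound.}
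\label{tab:compare}
\end{table}

\section{Conclusion}

We have derived the regret bound of VS-GP-UCB from two estimates of one volume: an upper bound from the UCB rule and a lower bound from convexity. With $d=D$, the same argument gives a grid-free analysis of ordinary GP-UCB on any compact convex subset of the cube.

The result shares the limitations of the original theorem. The important variables and the kernel are assumed known, and the residual $\alpha L(D-d)$ does not decrease with $N$. It gives no guarantee for VS-BO, the practical method of \citet{shen2021}, which learns the important variables from the data.

\begin{thebibliography}{13}

\bibitem[Blum and Kalai(1999)]{blum1999}
Avrim Blum and Adam Kalai.
\newblock Universal portfolios with and without transaction costs.
\newblock \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Garsia et~al.(1970)]{garsia1970}
Adriano~M. Garsia, Eugene Rodemich, and Howard Rumsey, Jr.
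\newblock A real variable lemma and the continuity of paths of some Gaussian processes.
\newblock \emph{Indiana University Mathematics Journal}, 20:565--578, 1970.

\bibitem[Hazan et~al.(2007)]{hazan2007}
Elad Hazan, Amit Agarwal, and Satyen Kale.
\newblock Logarithmic regret algorithms for online convex optimization.
\newblock \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Hoang et~al.(2025)]{hoang2025}
Vu~Viet Hoang, Hung~The Tran, Sunil Gupta, and Vu~Nguyen.
\newblock High dimensional Bayesian optimization using Lasso variable selection.
\newblock In \emph{Artificial Intelligence and Statistics}, 2025. arXiv:2504.01743.

\bibitem[Iwazaki(2025)]{iwazaki2025}
Shogo Iwazaki.
\newblock Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization.
\newblock arXiv:2506.01393, 2025.

\bibitem[Li et~al.(2017)]{li2017}
Cheng Li, Sunil Gupta, Santu Rana, Vu~Nguyen, Svetha Venkatesh, and Alistair Shilton.
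\newblock High dimensional Bayesian optimization using dropout.
\newblock In \emph{International Joint Conference on Artificial Intelligence}, 2017. arXiv:1802.05400.

\bibitem[Roy et~al.(2026)]{roy2026}
Somjit Roy, Prateek Jaiswal, Anirban Bhattacharya, Debdeep Pati, and Bani~K. Mallick.
\newblock Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors.
\newblock arXiv:2602.14472, 2026.

\bibitem[Shen and Kingsford(2021)]{shen2021}
Yihang Shen and Carl Kingsford.
\newblock Computationally efficient high-dimensional Bayesian optimization via variable selection.
\newblock arXiv:2109.09264, 2021.

\bibitem[Soare et~al.(2014)]{soare2014}
Marta Soare, Alessandro Lazaric, and R\'emi Munos.
\newblock Best-arm identification in linear bandits.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Song et~al.(2022)]{song2022}
Lei Song, Ke~Xue, Xiaobin Huang, and Chao Qian.
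\newblock Monte Carlo tree search based variable selection for high dimensional Bayesian optimization.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2210.01628.

\bibitem[Srinivas et~al.(2010)]{srinivas2010}
Niranjan Srinivas, Andreas Krause, Sham~M. Kakade, and Matthias Seeger.
\newblock Gaussian process optimization in the bandit setting: No regret and experimental design.
\newblock In \emph{International Conference on Machine Learning}, 2010. arXiv:0912.3995.

\bibitem[Wang(2026)]{wang2026}
Haowei Wang.
\newblock Convergence rates of GP-UCB with estimated covariance parameters.
\newblock arXiv:2612.01049, 2026.

\bibitem[Zheng(2026)]{zheng2026}
Yilin Zheng.
\newblock Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients.
\newblock arXiv:2612.11358, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:regret}}\label{app:proof}

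Let $E$ be the event that $\sup_{\cX}|\partial f/\partial\x_j|$ is at most $L$ for all $j\le d$ and at most $\alpha L$ for all $j>d$. Assumption~\ref{ass:derivative} gives $P(E^c)\le Da\,e^{-(L/b)^2}=\delta/8$. On $E$, the mean value theorem yields
\begin{equation}\label{eq:lip}
|f(\x)-f(\x')|\le L\|\x_{[1:d]}-\x'_{[1:d]}\|_1+\alpha L\|\x_{[d+1:D]}-\x'_{[d+1:D]}\|_1
\qquad(\x,\x'\in\cX).
\end{equation}

Let $\z^*$ maximize $f$ on the compact convex set $\cS$. Let $\lambda$ be the uniform probability measure on $\cS$, with volume taken in the affine hull of $\cS$, whose dimension is at most $d$. Define
\[
w_t=2\sqrt{\beta_t}\,s_t(\x^t),\qquad
V_t=\lambda\{\z\in\cS:f(\z)-f(\x^t)>w_t\},\qquad
h_t=\frac1{DLt^2}.
\]

\begin{lemma}\label{lem:small}
$\mathbb E[V_t]\le e^{-\beta_t/2}$.
\end{lemma}

\begin{proof}
Fix $\z\in\cS$ and condition on $\cD_{t-1}$, which determines $\x^t$ and $w_t$. Then $G=f(\z)-f(\x^t)$ is Gaussian. Its mean $m$ and standard deviation $s$ satisfy
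\[
m\le\sqrt{\beta_t}\,\bigl(s_t(\x^t)-s_t(\z)\bigr),\qquad s\le s_t(\x^t)+s_t(\z),
\]
by \eqref{eq:ucb} and by the triangle inequality for standard deviations, respectively. Hence $m+\sqrt{\beta_t}\,s\le w_t$, and the Gaussian tail bound (valid also when $s=0$) gives
\[
P(G>w_t\mid\cD_{t-1})\le P\bigl(G>m+\sqrt{\beta_t}\,s\mid\cD_{t-1}\bigr)\le e^{-\beta_t/2}.
\]
Take expectations, integrate over $\z$ with respect to $\lambda$, and apply Fubini's theorem.
\end{proof}

\begin{lemma}\label{lem:large}
On $E$, if $f(\z^*)-f(\x^t)>w_t+t^{-2}$, then $V_t\ge h_t^d$.
\end{lemma}

\begin{proof}
In the $\ell_1$ norm, $\cS$ has diameter at most $D$, and $f$ is $L$-Lipschitz on $\cS$ by \eqref{eq:lip}. The hypothesis therefore forces $t^{-2}<LD$, that is, $h_t<1$. By convexity, the set
\[
B=(1-h_t)\z^*+h_t\cS
\]
lies in $\cS$, and $\lambda(B)=h_t^{\dim\cS}\ge h_t^d$. Every $\z\in B$ is within distance $Dh_t$ of $\z^*$, so
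\[
f(\z)\ge f(\z^*)-LDh_t=f(\z^*)-t^{-2}>f(\x^t)+w_t.
\]
Thus $V_t\ge\lambda(B)\ge h_t^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The middle term of $\beta_t$ is nonnegative, so $e^{-\beta_t/2}\le\frac{3\delta}{8\pi^2t^2}h_t^d$. By Lemma~\ref{lem:small} and Markov's inequality,
\[
\sum_{t\ge1}P(V_t\ge h_t^d)\le\sum_{t\ge1}\frac{3\delta}{8\pi^2t^2}=\frac{\delta}{16}.
\]
So with probability at least $1-\delta/8-\delta/16\ge1-\delta$, the event $E$ holds and $V_t<h_t^d$ for all $t$. In that case Lemma~\ref{lem:large} gives
\begin{equation}\label{eq:slice}
f(\z^*)-f(\x^t)\le w_t+t^{-2}\qquad\text{for all }t\ge1,
\end{equation}
while (C2) and \eqref{eq:lip} give
\begin{equation}\label{eq:gap}
f(\x^*)-f(\z^*)\le f(\x^*)-f\bigl(\{\x^*_{[1:d]},\x^0_{[d+1:D]}\}\bigr)\le\alpha L(D-d).
\end{equation}

It remains to sum the $w_t$, which we do as in \citet{srinivas2010}. By the formula for $s_t^2$, the Schur complement of $\mathbf I+\sigma_0^{-2}K_{t-1}$ in $\mathbf I+\sigma_0^{-2}K_t$ is $1+\sigma_0^{-2}s_t^2(\x^t)$. Therefore
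\[
\sum_{t=1}^N\log\bigl(1+\sigma_0^{-2}s_t^2(\x^t)\bigr)=\log\det(\mathbf I+\sigma_0^{-2}K_N)\le2\gamma_N.
\]
Concavity gives $u\log(1+\sigma_0^{-2})\le\log(1+\sigma_0^{-2}u)$ for $u\in[0,1]$, and $s_t^2(\x^t)\in[0,1]$ by (C1). Since $\beta_t$ increases with $t$,
\[
\sum_{t=1}^Nw_t^2\le4\beta_N\sum_{t=1}^Ns_t^2(\x^t)\le\frac{8\beta_N\gamma_N}{\log(1+\sigma_0^{-2})}=C_1\beta_N\gamma_N.
\]
Add \eqref{eq:slice} and \eqref{eq:gap}, sum over $t\le N$, and apply the Cauchy--Schwarz inequality:
\[
R_N\le\sqrt{C_1N\beta_N\gamma_N}+\frac{\pi^2}{6}+N\alpha L(D-d).
\]
Dividing by $N$ gives \eqref{eq:main}.
\end{proof}

\section{Necessity of the two conventions}\label{app:conventions}

This section is not needed for the proof. It shows that the original bound, which is \eqref{eq:main} with its first two terms doubled, can fail without (C1) and can fail without (C2).

Take $D=2$, $d=1$, $\x^0_2=1/2$, $\delta=1/4$ and $f(\x)=c\,\xi\,\x_1$, where $c\ge1$ and $\xi\sim\mathcal N(0,1)$. Since $P(|\xi|>u)\le e^{-u^2/2}$, Assumption~\ref{ass:derivative} holds with $a=1$, $b=\sqrt2\,c$ and $\alpha=0$. The kernel $k(\x,\x')=c^2\x_1\x'_1$ has rank one, so
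\[
\gamma_N\le\tfrac12\log(1+c^2N\sigma_0^{-2}),\qquad \beta_N=\mathcal O(\log(2cN)).
\]

\paragraph{Without (C1).}
Let $\cX=[0,1]^2$, so that (C2) holds, and let $N=1$. The first query maximizes $s_1(\x)=c\,\x_1$, so its first coordinate is $1$. Hence $R_1=c|\xi|$ whenever $\xi<0$. The claimed bound is $\mathcal O(\log c)$ as $c\to\infty$, so it fails with probability tending to $1/2>\delta$.

\paragraph{Without (C2).}
Let $c=1$, so that (C1) holds, and let $\cX=\{\x:0\le\x_1\le\x_2\le1\}$. Then $\cS=[0,1/2]\times\{1/2\}$, and $R_N/N\ge\xi/2$ for every $N$ whenever $\xi>0$. The claimed bound tends to $0$ as $N\to\infty$, so for large $N$ it fails with probability greater than $\delta$.

\medskip
Our proof uses (C2) only in \eqref{eq:gap}. For any compact convex $\cX\subset[0,1]^D$ with a nonempty slice, it therefore still gives \eqref{eq:main} with the last term replaced by $\max_{\cX}f-\max_{\cS}f$, a loss that no algorithm confined to the slice can avoid.

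\end{document}
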